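# The Autoinformation of Driven Transport: a τ^(−2/3) Law and a Sufficient Latent Space for TASEP

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent simulation of a Markov process is accurate when its encoder retains the autoinformation, the mutual information between states one lag time apart. We determine this quantity asymptotically for a driven many-body system: the stationary totally asymmetric simple exclusion process (TASEP) at any density $\rho\in(0,1)$. Let the system size, and then the lag $\tau$, tend to infinity. The autoinformation per site of the full microscopic state is asymptotic to $\mathfrak a/(2(\rho(1-\rho))^{1/3}\tau^{2/3})$. Here $\mathfrak a$ is the autoinformation per unit length of the stationary KPZ fixed point, which we prove to be finite and positive. In the same limit, rounded particle counts in blocks of length $\delta\tau^{2/3}$ lose only a fraction of the autoinformation that vanishes with $\delta$. The proof shows that the dynamics reads a sparse random part of its state, so that information stored in fine detail contracts.

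## 1 Introduction

Long simulations of large Markov systems are expensive, and most of the effort goes into details that are soon forgotten. Federici, Forré, Tomioka and Veeling (2024) propose to encode the state and simulate the code directly at a large lag time. They bound the error per step by the *autoinformation gap*, the part of $I(x_0;x_\tau)$ that the code loses. Their Time-lagged Information Bottleneck (T-IB) searches for a small code with a small gap.

This leaves open whether such a code exists in a large interacting system, what it is, and how fast it shrinks with the lag. Linear Gaussian models can be solved explicitly. For example, a one-dimensional Gaussian diffusive field has autoinformation of order $\tau^{-1/2}$ per site. Spectral methods apply when a few slow modes are separated from the rest. Driven transport is irreversible, has a continuum of time scales, and stays non-Gaussian at large scales.

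TASEP is the basic model of such transport. Its coarse fluctuations converge in law to the Kardar–Parisi–Zhang (KPZ) fixed point. However, convergence in law bounds mutual information only from below. Far more information could survive in microscopic patterns, or in the last digits of particle counts. We prove that it does not.

Our contributions concern stationary TASEP at a fixed density, with the system size sent to infinity before the lag. (i) We find the asymptotic autoinformation per site. It has exponent $2/3$, no logarithmic correction, and a constant given by the KPZ fixed point. (ii) We prove that rounded block counts form an asymptotically sufficient latent space, whose entropy is optimal up to a factor depending only on the accuracy and the density. (iii) We deduce that the KPZ fixed point, conditioned on its Brownian initial data, has increments of finite mean relative entropy *per unit length* with respect to Brownian motion.

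## 2 Method

Section 2.1 defines the process and the encoder. Section 2.2 describes how the noise hides most of the initial state. Section 2.3 turns this into an information inequality.

### 2.1 Latent Simulation of TASEP

Each site $j$ holds $x(j)\in\{0,1\}$ particles and carries an independent Poisson clock of rate one. When the clock rings, a particle at $j$ moves to $j+1$ if that site is empty. The process starts from its stationary Bernoulli($\rho$) product law. Put
$$\chi=\rho(1-\rho),\qquad v=1-2\rho .$$

On a ring of $N$ sites, an encoder $p(z|x)$ is applied independently at each time. Following Federici et al., define
$$AI_N(\tau)=I(x_0;x_\tau),\qquad AIG_N(z;\tau)=AI_N(\tau)-I(z_0;z_\tau),$$
$$\mathcal L_\beta(z)=AIG_N(z;\tau)+\beta\, I(x_\tau;z_\tau\mid z_0).$$
Latent simulation encodes $x_0$, iterates $p(z_\tau|z_0)$, and decodes with $p(x|z)$. Equation 4 of their paper, with the full state as target, gives
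$$\mathbb E\,\mathrm{KL}\big(p(x_\tau,\dots,x_{K\tau}|x_0)\,\big\|\,p^{LS}(x_\tau,\dots,x_{K\tau}|x_0)\big)\le K\cdot AIG_N(z;\tau).\tag{1}$$
For a constant encoder, the left side equals $K\cdot AI_N(\tau)$.

The **block encoder** with parameter $\delta\in(0,\tfrac12)$ cuts the sites into consecutive blocks of length $\ell$, the last one possibly shorter. It records
$$z^\delta(i)=\Big\lfloor \frac{\text{number of particles in block } i}{q}\Big\rfloor,\qquad \ell=\lceil\delta\tau^{2/3}\rceil,\quad q=\lceil\delta^3\tau^{1/3}\rceil .\tag{2}$$
For large $\tau$, each coordinate has entropy $O(\log(1/\delta))$.

The analysis takes place on $\mathbb Z$, with the window $X_t=(x_t(1),\dots,x_t(N))$. Appendix B.3 shows that ring and window differ only by boundary terms, and that
$$a(\tau)=\lim_{N\to\infty}AI_N(\tau)/N$$
exists.

### 2.2 Screening of the Initial State

A *height function* is an integer-valued function with increments in $\{0,1\}$. Set $h_0(0)=0$ and $h_t(j)-h_t(j-1)=x_t(j)$. A ring of the clock at $j$ acts by
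$$h(j)\leftarrow\max\{h(j-1),\,h(j+1)-1\}.\tag{3}$$
A *path* runs backward in time and steps to a neighbor whenever the clock at its site rings. It is *optimal* if every step attains the maximum in (3).

Let $\mathcal G$ denote the clocks on $[0,t]$. Start from $g_y(j)=\max\{j-y,0\}$, read the rings in reverse order, and apply $g(j)\leftarrow\min\{g(j+1),g(j-1)+1\}$. This is a TASEP with leftward jumps. Call the resulting height function $G_y$. The following facts are standard and are recalled in Appendix B.3:
$$h_t(y)=\max_u\,[h_0(u)-G_y(u)],\tag{4}$$
$$G_y(u')-G_y(u)\ \text{ is nonincreasing in } y\ \text{ whenever } u<u'.\tag{5}$$

Let $w=4^{k^*}$ be the largest power of four not exceeding $t^{2/3}$, and put $\ell_k=4^{-k}w$.

**Lemma 1. Localization** (proof in Appendix B.4). *For every $\eta>0$ there is $M$ such that the following hold for all large $t$.*

*(a) For each $y$, with probability at least $1-\eta$, every optimal path from $(y,t)$ stays within $Mt^{2/3}$ of the characteristic $s\mapsto y-v(t-s)$.*

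*(b) Fix $u$ and put $y=u+\lfloor vt\rfloor$. The clocks can be coupled with random walks $B^\pm$ having Bernoulli$(\rho\pm M/\sqrt w)$ steps so that, with probability at least $1-\eta$, every increment of $G_y$ in $[u-w,u+w]$ lies between those of $B^-$ and $B^+$.*

Suppose that, for one value of $y$, a segment is strictly beaten in (4) by a point on its left and by a point on its right. By (5), it is then beaten for *every* $y$. The next lemma says that the clocks are likely to supply such points.

**Lemma 2. Screening** (proof in Appendix B.5). *For every $p>0$ there is $k_0$ such that the following holds for all large $t$. Let $k_0\le k\le k^*$ and $m=\lfloor k/2\rfloor$, and let $D^+,D^-\subseteq\{1,\dots,m\}$ each have at least $m/2$ elements. Fix $u$, and put $y=u+\lfloor vt\rfloor$ and $\bar G(j)=G_y(u+j)-G_y(u)-\rho j$. With probability at least $1-p$,*
$$\min_{0\le j\le\ell_k}\bar G(j)\ge-\sqrt{\ell_m},\qquad \min_{i\in D^\pm}\frac{\bar G(\pm\ell_i)}{\sqrt{\ell_i}}\le-12\quad\text{for both signs}.\tag{6}$$

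### 2.3 From Screening to an Information Bottleneck

Take $N=nw$. Given $k_0$, put $\sigma(l)=\max\{1,4^{-k_0}\sqrt l\}$ and define the coarse profile
$$Z_s(i)=\Big\lfloor\frac{h_s(i\ell_{k_0})-h_s(0)}{\sigma(\ell_{k_0})}\Big\rfloor,\qquad 0\le i\le 4^{k_0}n .$$
It is a function of $X_s$. Its increments have bounded variance, so $H(Z_s)\le C_{k_0}n$ uniformly in $t$.

The main new step is that the dynamics destroys most of the information not contained in this profile, whatever that information is about.

**Lemma 3. Contraction of Fine Information** (proof in Appendix B.6). *For every $\varepsilon>0$ there is $k_0$ such that, for all large $t$ and every finite-valued $U$ with $(U,x_0)$ independent of $\mathcal G$,*
$$I(U;X_t\mid Z_0,\mathcal G)\le\varepsilon\, I(U;X_0)+\varepsilon n+O_t(1).$$

In turn, the coarse profile is almost determined by the clocks and the earlier block counts.

**Lemma 4. Stability** (proof in Appendix B.7). *Fix $k_0$ and $\varepsilon>0$. For every sufficiently small $\delta$ and all large $t$, the block encoder for $\tau=2t$ satisfies*
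$$H(Z_t\mid z_0^\delta,\mathcal G)\le\varepsilon n+O_t(1).$$

## 3 Related Work

The information bottleneck is solved for Gaussian variables and linear systems (Chechik et al., 2005; Creutzig et al., 2009). For nonlinear dynamics, Schmitt et al. (2023) identify the first learned feature with a slow eigenfunction, assuming a discrete spectrum with a gap. Faccin et al. (2021) use autoinformation to aggregate Markov chains. For exclusion processes, Derrida et al. (2007) and Kobashi and Saito (2026) relate the entropy or spatial mutual information of steady states to Gaussian fluctuations. To our knowledge, even the decay exponent of the time-lagged mutual information of TASEP has not been established before.

The exponent $2/3$ is known for the spreading of correlations (Balázs and Seppäläinen, 2010), and it appears in the mixing time $N^{3/2}$ on a ring (Schmid and Sly, 2022). Matetski et al. (2021) construct the scaling limit. The closest results to ours concern the Brownian regularity of that limit. Hammond (2019) decomposes KPZ profiles into Brownian-like patches. Sarkar and Virág (2021) prove absolute continuity on compact windows, and Tassopoulos and Sarkar (2025) give quantitative versions, including finite entropy. Those results allow general initial data on a fixed window. Ours average over stationary initial data, are linear in the window length, and hold for the microscopic process.

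Several tools are borrowed. Formula (4) is the envelope property of Seppäläinen (1999) in time-reversed form. Lemma 1 adapts the stationary comparison of Cator and Pimentel (2015) and Balázs et al. (2021), together with the dyadic chaining of Basu et al. (2014). The entropy inequality (P.3) below is a form of Shearer's lemma (Chung et al., 1986). The idea of exploiting a procedure that reads each input with small probability comes from noise sensitivity (Benjamini et al., 1999; Schramm and Steif, 2010).

## 4 Results

Let $\mathfrak h_0$ be a two-sided Brownian motion with variance $2$ per unit length. Let $\mathfrak h_1$ be the KPZ fixed point at time one started from $\mathfrak h_0$. Define
$$\mathcal I(L)=I\big(\mathfrak h_0;\ (\mathfrak h_1(r)-\mathfrak h_1(0))_{0\le r\le L}\big),\qquad \mathfrak a=\sup_{L>0}\frac{\mathcal I(L)}{L}.$$

**Theorem 5. The Autoinformation of TASEP** (proof in Appendices B.8 and B.10). *We have $0<\mathfrak a<\infty$, and for every $\rho\in(0,1)$,*
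$$\lim_{\tau\to\infty}\ \lim_{N\to\infty}\ \frac{\tau^{2/3}}{N}\,AI_N(\tau)=\frac{\mathfrak a}{2\chi^{1/3}} .$$

Thus the system remembers $\mathfrak a$ nats per KPZ correlation length $2\chi^{1/3}\tau^{2/3}$, at every density.

**Theorem 6. Block Counts Are Sufficient** (proof in Appendix B.9). *For every $\rho\in(0,1)$,*
$$\lim_{\delta\to0}\ \limsup_{\tau\to\infty}\ \limsup_{N\to\infty}\ \frac{AIG_N(z^\delta;\tau)}{AI_N(\tau)}=0 .$$

By (1), a latent state with $O_\varepsilon(N\tau^{-2/3})$ coordinates, and entropy of the same order, simulates the entire microscopic state with at most an $\varepsilon$ fraction of the constant encoder's error. This holds for every number of steps. The order of the entropy cannot be improved, since any encoder with $AIG_N\le\varepsilon AI_N$ has
$$I(x_0;z_0)\ge I(z_0;z_\tau)\ge(1-\varepsilon)AI_N .$$

**Corollary 7. T-IB Attains This Scale** (proof in Appendix B.11). *Fix $\rho$ and $\varepsilon>0$. For every sufficiently small $\beta>0$, all large $\tau$, and then all large $N$, every minimizer of $\mathcal L_\beta$ satisfies*
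$$AIG_N(z;\tau)\le\varepsilon\, AI_N(\tau),\qquad I(x_0;z_0)\le(1+\varepsilon/\beta)\,AI_N(\tau).$$

**Corollary 8. Extensive Brownian Regularity** (proof in Appendix B.11). *Let $\mathbb W_L$ be the law of Brownian motion of variance $2$ on $[0,L]$. For every $L>0$,*
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}((\mathfrak h_1-\mathfrak h_1(0))|_{[0,L]}\mid\mathfrak h_0)\,\big\|\,\mathbb W_L\big)\le\mathfrak aL<\infty .$$
*The left side is asymptotic to $\mathfrak aL$ as $L\to\infty$.*

## 5 Conclusions

For stationary TASEP, the information that survives a long lag is, to leading order, that of the KPZ fixed point. Coarsely rounded block counts carry almost all of it. This proves the premise of latent simulation in a driven system with no separation of time scales.

**Limitations and Future Work.** We characterize $\mathfrak a$ but do not evaluate it. The latent transition in (1) is the exact conditional law, and we do not bound the cost of learning it. Our errors are small per correlation length, so the total error still grows with $N$. The proof uses the exact formula (4). It does not cover partially asymmetric exclusion, for which we expect the same law after a change of time scale.

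## References

- A. Aggarwal, I. Corwin, M. Hegde. KPZ fixed point convergence of the ASEP and stochastic six-vertex models. Preprint, 2024.
- M. Balázs, O. Busani, T. Seppäläinen. Local stationarity in exponential last-passage percolation. *Probab. Theory Relat. Fields*, 2021.
- M. Balázs, T. Seppäläinen. Order of current variance and diffusivity in the asymmetric simple exclusion process. *Ann. Math.*, 2010.
- R. Basu, V. Sidoravicius, A. Sly. Last passage percolation with a defect line and the solution of the slow bond problem. Preprint, 2014.
- I. Benjamini, G. Kalai, O. Schramm. Noise sensitivity of Boolean functions and applications to percolation. *Publ. Math. IHÉS*, 1999.
- E. Cator, L. Pimentel. On the local fluctuations of last-passage percolation models. *Stochastic Process. Appl.*, 2015.
- G. Chechik, A. Globerson, N. Tishby, Y. Weiss. Information bottleneck for Gaussian variables. *JMLR*, 2005.
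- F. Chung, R. Graham, P. Frankl, J. Shearer. Some intersection theorems for ordered sets and graphs. *J. Combin. Theory A*, 1986.
- F. Creutzig, A. Globerson, N. Tishby. Past-future information bottleneck in dynamical systems. *Phys. Rev. E*, 2009.
- D. Dauvergne, B. Virág. The scaling limit of the longest increasing subsequence. Preprint, 2021.
- B. Derrida, J. Lebowitz, E. Speer. Entropy of open lattice systems. *J. Stat. Phys.*, 2007.
- M. Faccin, M. Schaub, J.-C. Delvenne. State aggregations in Markov chains and block models of networks. *Phys. Rev. Lett.*, 2021.
- M. Federici, P. Forré, R. Tomioka, B. Veeling. Latent representation and simulation of Markov processes via time-lagged information bottleneck. *ICLR*, 2024.
- A. Hammond. A patchwork quilt sewn from Brownian fabric. *Forum Math. Pi*, 2019.
- R. Kobashi, K. Saito. Mutual information in fluctuating hydrodynamics: role of nonequilibrium long-range correlations. arXiv:2611.37904, 2026.
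- B. Landon, P. Sosoe. Tail estimates for the stationary stochastic six vertex model and ASEP. Preprint, 2023.
- K. Matetski, J. Quastel, D. Remenik. The KPZ fixed point. *Acta Math.*, 2021.
- S. Sarkar, B. Virág. Brownian absolute continuity of the KPZ fixed point with arbitrary initial condition. *Ann. Probab.*, 2021.
- D. Schmid, A. Sly. Mixing times for the TASEP on the circle. Preprint, 2022.
- M. Schmitt, M. Koch-Janusz, M. Fruchart, D. Seara, M. Rust, V. Vitelli. Information theory for dimensionality reduction in dynamical systems. arXiv:2312.06608, 2023.
- O. Schramm, J. Steif. Quantitative noise sensitivity and exceptional times for percolation. *Ann. Math.*, 2010.
- T. Seppäläinen. Existence of hydrodynamics for the totally asymmetric simple K-exclusion process. *Ann. Probab.*, 1999.
- P. Tassopoulos, S. Sarkar. Quantitative Brownian regularity of the KPZ fixed point with arbitrary initial data. Preprint, 2025.

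## A Notation

Logarithms are natural. Constants $c,C>0$ depend only on $\rho$ and on their subscripts, and may change between lines. A term $O_t(1)$ may depend on $t$ and on fixed parameters, but not on $N$. We write $\bar h(j)=h(j)-\rho j$. A *maximizer for $y$* is a site attaining the maximum in (4).

## B Proofs

### B.1 Cited Results

Besides the elementary properties of TASEP, we use two results.

**(A.1) Second-class particle** (Balázs and Seppäläinen, 2010; see also Landon and Sosoe, 2023). Take a Bernoulli($\lambda$) configuration, and let $x^0,x^1$ be its versions with the origin emptied and filled. Run both with the same clocks. At time $t$ they differ at a single site $Q_t$, and
$$\mathbb E|Q_t-(1-2\lambda)t|^{5/2}\le Ct^{5/3}\qquad(t\ge1),$$
uniformly for $\lambda$ in a compact subset of $(0,1)$.

**(A.2) KPZ limit** (Matetski et al., 2021, for $\rho=1/2$; Dauvergne and Virág, 2021, and Aggarwal et al., 2024, for general $\rho$). Put $\kappa=2\chi^{1/3}\tau^{2/3}$. As $\tau\to\infty$, the two processes
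$$r\mapsto\frac{\bar h_0(\lfloor r\kappa\rfloor)}{\chi^{2/3}\tau^{1/3}},\qquad r\mapsto\frac{\bar h_\tau(\lfloor v\tau+r\kappa\rfloor)-\bar h_\tau(\lfloor v\tau\rfloor)}{\chi^{2/3}\tau^{1/3}}$$
converge jointly, in finite-dimensional distributions, to $\mathfrak h_0$ and $\mathfrak h_1-\mathfrak h_1(0)$. Both limits are Brownian motions of variance $2$. The law of $(\mathfrak h_0,\mathfrak h_1)$ is invariant under spatial shifts, up to a common additive constant.

### B.2 Properties

**(P.1) Independent conditioning.** If $W$ is independent of $(U,V)$, then $I(U;Y|V)\le I(U;Y|V,W)$.

**(P.2) Variance and guessing.** An integer variable of variance at most $V$ has entropy at most $\frac12\log(2\pi e(V+\frac1{12}))$. Suppose it can be guessed from $W$ with error probability $\eta$. Conditioning on whether the guess fails bounds its entropy given $W$ by
$$H(\mathrm{Bernoulli}(\eta))+\tfrac\eta2\log\big(2\pi e(V/\eta+\tfrac1{12})\big),$$
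which tends to zero with $\eta$.

**(P.3) Shearer's inequality.** Let $\xi$ take values in a finite product $\Omega=\prod_i\Omega_i$. Let $\mathcal S$ be an independent random set containing each index with probability at most $p$. Then
$$\mathbb E\log|\Omega_{\mathcal S}|-H(\xi_{\mathcal S}\mid\mathcal S)\le p\,\big(\log|\Omega|-H(\xi)\big).$$
Indeed, put $d_i=\log|\Omega_i|-H(\xi_i|\xi_{<i})\ge0$. For a fixed set $S$, we have $\log|\Omega_S|-H(\xi_S)\le\sum_{i\in S}d_i$. Now average over $S$.

**(P.4) Superadditivity and semicontinuity.** If $Y_1,Y_2$ are independent, then $I(U;Y_1,Y_2)\ge I(U;Y_1)+I(U;Y_2)$. Mutual information is lower semicontinuous under convergence in law. For processes, it is the supremum over finite-dimensional marginals.

### B.3 The Variational Formula and Boundary Terms

**Formula (4).** Consider one ring at $j$. The forward rule replaces $h$ by the lowest height function agreeing with it off $j$. The backward rule replaces $g$ by the highest one. For any integer $c$, therefore,
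$$h^{\rm new}\le g+c\iff h\le g+c\ \text{ off } j\iff h\le g^{\rm new}+c .$$
Silent clocks split $\mathbb Z$ into finite intervals, so we may iterate over all rings. This gives $\sup(h_t-g_y)=\sup(h_0-G_y)$, and the left side is $h_t(y)$.

The function $G_y$ is constant to the left of $y-L_y^-$ and has slope one to the right of $y+L_y^+$. Here $L_y^\pm$ are the Poisson($t$) displacements of the extreme particle and hole. Hence a maximizer exists in $[y-L_y^-,y+L_y^+]$.

**Formula (5).** The particle configurations of $g_y$ decrease sitewise in $y$, and evolution with common clocks preserves this order. It follows that the leftmost and rightmost maximizers are nondecreasing in $y$.

**Paths.** If a path from $(y,t)$ to $(u,0)$ makes $c$ right steps, then $h_t(y)\ge h_0(u)-c$ for every initial height function. Equality holds when the path is optimal. Taking $G_y$ as initial height function gives $c\ge G_y(u)$. So optimal paths end at maximizers, and the same holds on every time subinterval.

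**Boundary terms.** Call $y\in[0,N]$ *interior* if $[y-L_y^-,y+L_y^+]\subseteq[0,N]$. This depends only on $\mathcal G$, and the expected number of other sites is $O_t(1)$. Thus $H(X_t|X_0,\mathcal G)=O_t(1)$, and by (P.1),
$$I(x_0;X_t)=I(X_0;X_t)+O_t(1).$$

Run the ring from $X_0$ with the same clocks at $1,\dots,N-1$. Disagreements with the window enter from the two ends, at most at Poisson speed. All joint entropies of the states and block codes at times $0$ and $t$ therefore agree up to $O_t(1)$. Changing $N$ by $O_t(1)$ has an effect of the same order, so we may assume that $w$ and $\ell$ divide $N$.

The sites of $x_t$ are independent. By (P.4), $I(x_0;X_t)$ is superadditive in $N$, and so
$$a(t)=\lim_N\frac{I(X_0;X_t)}N=\sup_N\frac{I(x_0;X_t)}N\le\log2 .\tag{7}$$

### B.4 Localization

*Proof of Lemma 1(a).* Let $x^0,x^1$ be the initial configuration with site $u_0$ emptied and filled. Normalize their heights to differ by $\mathbf 1\{u\ge u_0\}$. At time $t$ the heights differ by $\mathbf 1\{y\ge Q\}$, where $Q$ is the second-class particle. Formula (4) then shows:

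- If $y\ge Q$, every maximizer for $x^1$ is at least $u_0$.
- If $y<Q$, every maximizer for $x^0$ is less than $u_0$.

Suppose that the stationary process has a maximizer less than $u_1=\lceil y-vt-r\rceil$. Let $u_1+i$ be the first occupied site from $u_1$ onward. The second-class particle started there must end to the right of $y$.

For $r\ge4$ and a given $i\le r/2$, Hölder's inequality and (A.1) bound the probability of this by $C(1-\rho)^{i/5}(t^{5/3}r^{-5/2})^{4/5}$. The event $i>r/2$ has probability at most $Cr^{-2}$. The other side is treated with empty sites. Thus, for $t\ge1$,
$$\mathbb P\big(\text{some maximizer for } y\text{ is farther than } r\text{ from } y-vt\big)\le Ct^{4/3}r^{-2}.\tag{8}$$

Put $r_i=M_0t^{2/3}2^{-i/20}$ and $R=2\sum_{i\ge0}r_i=O(M_0t^{2/3})$. Let $i^*$ be the first index with $2^{-i^*}t\le\sqrt t$. For each $i\le i^*$ and each positive multiple of $2^{-i}t$ up to $t$, mark $O(2^{i/20})$ sites with spacing at most $r_i$. Choose them to cover the range within $R$ of the characteristic.

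Call a marked point bad if, over the preceding time interval of length $2^{-i}t$, it has a maximizer more than $r_i$ from its own characteristic. By stationarity and (8), a bad point exists with probability at most
$$CM_0^{-2}\sum_i2^{21i/20}\,2^{-4i/3}\,2^{i/10}\le CM_0^{-2}.$$

Suppose there is none. By monotonicity of maximizers, adding the times of level $i$ increases the largest deviation of an optimal path by at most $2r_i$. The deviation is therefore at most $R$ at all times of level $i^*$.

Between two such times, moving a further distance $t^{2/3}$ requires ordered rings at that many consecutive sites within time $\sqrt t$. A Poisson tail bound, summed over polynomially many starting points, shows that this has probability $o(1)$. Choose $M_0$ large. ∎

*Proof of Lemma 1(b).* Run the backward dynamics from an independent Bernoulli($\lambda$) height function $B_0$, and call the result $B$. It again has Bernoulli($\lambda$) increments. The backward rule commutes with minima, and $B_0=\min_{y'}[B_0(y')+g_{y'}]$. Hence
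$$B(j)=\min_{y'}\,[B_0(y')+G_{y'}(j)].$$

Let $Q$ be the final position of a second-class particle started at $y$. If $j<Q$, every minimizer for the configuration with $y$ filled is less than $y$, and it is also a minimizer with $y$ emptied. If $j\ge Q$, every minimizer with $y$ emptied is at least $y$, and it is also a minimizer with $y$ filled.

For $j<j'<Q$, choose a minimizer $y'<y$ at $j'$. By (5),
$$B(j')-B(j)\ge G_{y'}(j')-G_{y'}(j)\ge G_y(j')-G_y(j).$$
For $Q\le j<j'$, a minimizer $y'\ge y$ at $j$ gives the reverse inequality.

By the mirror image of (A.1), $Q$ is within $C_\eta t^{2/3}$ of $u+2(\lambda-\rho)t$ with probability at least $1-\eta/2$. Take $\lambda=\rho\pm M/\sqrt w$ with $M$ large. Then $Q$ lies to the right, respectively to the left, of $[u-w,u+w]$. ∎

### B.5 Screening

*Proof of Lemma 2.* Apply Lemma 1(b) with $\eta=p/4$. On its event, for $0\le j\le w$,
$$\bar G(\pm j)\le W^\pm(j)+\frac{Mj}{\sqrt w},\qquad \bar G(j)\ge W(j)-\frac{Mj}{\sqrt w}.$$
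Each of $W,W^+,W^-$ is, up to sign, a centered Bernoulli walk with parameter close to $\rho$. At $j=\ell_i$, the drift term equals $M2^{-i}\sqrt{\ell_i}$.

For large $k_0$, the first condition in (6) can then fail only if $W<-\frac12\sqrt{\ell_m}$ somewhere in $[0,\ell_k]$. By Kolmogorov's inequality, this has probability at most $\ell_k/\ell_m\le2^{-k}\le p/4$.

For the second condition, fix a sign and positive integers $r,g$. If $k_0$ is large enough, $D^\pm$ contains $r$ indices, all at least $\log_2M$, at mutual distances at least $g$. For these indices, the variables $W^\pm(\ell_i)-W^\pm(\ell_{i+g})$ are independent.

Since $\ell_i\ge\ell_m\ge\sqrt w$, the central limit theorem shows that, for large $t$, each is at most $-14\sqrt{\ell_i}$ with probability at least $c$. Chebyshev's inequality gives $|W^\pm(\ell_{i+g})|\le\sqrt{\ell_i}$ except with probability $4^{-g}$. When both events occur for some $i$, we obtain $\bar G(\pm\ell_i)\le-12\sqrt{\ell_i}$.

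The failure probability for this sign is thus at most $(1-c)^r+r4^{-g}$. Choose $r$, then $g$, to make this at most $p/4$, and then choose $k_0$. ∎

### B.6 Contraction of Fine Information

*Proof of Lemma 3.* Write $X,h,Z$ for $X_0,h_0,Z_0$. Fix a small $p$, and take $k_0$ at least as large as in Lemma 2. We refine $Z$ where the profile is irregular, express the remaining detail in nearly uniform coordinates, and apply (P.3).

**Step 1: regular segments.** Divide $[0,N]$ into $n$ cells of length $w$. A segment of level $k$ is $[u,u+\ell_k]$ with $u\in\ell_k\mathbb Z$. With $m=\lfloor k/2\rfloor$, call it *regular* if:

1. $|\bar h(j)-\bar h(u)|\le\sqrt{\ell_m}$ throughout the segment;
2. for each sign, $\bar h(u\pm\ell_i)-\bar h(u)\ge-7\sqrt{\ell_i}$ for at least $m/2$ indices $i\in\{1,\dots,m\}$.

By Hoeffding's maximal inequality, the first condition fails with probability at most $2\exp(-2^{k+1})$.

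If the second fails, then for some sign and some set $D$ with $|D|\ge m/2$,
$$\sum_{i\in D}\frac{\bar h(u\pm\ell_i)-\bar h(u)}{\sqrt{\ell_i}}<-7|D|.$$
This is a linear form in the centered occupation variables. Its squared coefficients sum to $\sum_{i,i'\in D}2^{-|i-i'|}\le3|D|$. Hoeffding's inequality and a union bound give probability at most $2^{m+1}e^{-49m/3}$. A segment is therefore irregular with probability at most $C4^{-5k}$.

For cell $c$, let $k_c$ be the least $k\in[k_0,k^*)$ at which all its segments are regular. Set $k_c=k^*$ if there is none, and also for the first and last cells. Away from the ends,
$$\mathbb P(k_c\ge k)\le C4^{-4k}\qquad(k>k_0).\tag{9}$$
In particular, $\mathbf k=(k_c)_c$ has entropy at most $C4^{-k_0}n$. The cells near the ends contribute $O_t(1)$ below.

**Step 2: the refined profile.** In cell $c$, place a grid at the multiples of $\ell_{k'}$, where $k'$ is the largest level among $c$ and its neighbors. At a grid point $j$, put $\sigma_j=\sigma(l)$, where $l$ is the length of the shorter adjacent grid interval. Define
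$$Y=\big(\mathbf k,\ (\lfloor h(j)/\sigma_j\rfloor)_j\big).$$
All precisions are powers of two, so $Y$ determines $Z$.

For an interval $J=(j^-,j]$, let $s_J$ be its particle count and put $V_J=\chi|J|$. Define
$$b_J=\binom{|J|}{s_J}\rho^{s_J}(1-\rho)^{|J|-s_J},\qquad \psi_J=\frac{\big(\,|s_J-\rho|J||+\sigma(|J|)\big)^2}{2V_J}.$$
For every deterministic $J$, we have $b_J\le C|J|^{-1/2}$ and $\mathbb E\psi_J^2\le C$. We claim that, for large $t$,
$$H(Y|Z)\le Ck_04^{-k_0}n+O_t(1),\tag{10}$$
$$H(Y)+\mathbb E\sum_J\log(\sigma_jb_J)\le Cn+O_t(1).\tag{11}$$
The sum runs over grid intervals, $j$ is the right endpoint of $J$, and $C$ does not depend on $k_0$.

Given $\mathbf k$, encode the rounded heights $\hat h(j)=\sigma_j\lfloor h(j)/\sigma_j\rfloor$ from left to right. For $\hat h(j)$, use the distribution on $\sigma_j\mathbb Z$ proportional to
$$\exp\big(-(\,\cdot-\hat h(j^-)-\rho|J|)^2/2V_J\big).$$
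Its normalizing sum is at most $1+\sqrt{2\pi V_J}/\sigma_j$. The rounded increment differs from $s_J$ by less than $\sigma(|J|)$. The code length is thus at most
$$\Lambda_J=\log\big(1+\sqrt{2\pi V_J}/\sigma_j\big)+\psi_J .$$
Entropy is at most expected code length.

Given $Z$, we need to encode only the points whose shorter adjacent interval has some level $k>k_0$. For these, $\Lambda_J\le Ck+\psi_J$. For each $k$ there are $O(4^k)$ candidate intervals per cell. By (9), each occurs in this role with probability at most $C4^{-4k}$. Cauchy–Schwarz bounds the expected length per cell by $C\sum_{k>k_0}k\,4^k4^{-2k}$. This proves (10).

For (11), note that
$$\Lambda_J+\log(\sigma_jb_J)\le\phi_J:=\log\big((\sigma(|J|)+\sqrt{2\pi V_J})\,b_J\big)+\psi_J\le C+\psi_J .$$
As before, levels above $k_0$ contribute at most $C4^{-k_0}n$. For a fixed interval of level $k_0$, put $\gamma=4^{-k_0}/\sqrt\chi$. By the de Moivre–Laplace theorem, $\phi_J$ converges in law as $t\to\infty$ to
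$$\log(1+\gamma/\sqrt{2\pi})+\gamma|\mathcal N|+\gamma^2/2,$$
where $\mathcal N$ is standard normal. The positive parts are bounded in $L^2$, so $\mathbb E(\phi_J)_+\le C4^{-k_0}$ for large $t$. There are $4^{k_0}n$ such intervals. This proves (11).

**Step 3: coordinates for the remaining detail.** Let $\xi$ consist of two kinds of coordinates:

- For each grid point $j>0$, the remainder $h(j)\bmod\sigma_j$.
- For each grid interval $J$, an ordering of its sites. It is drawn with fresh randomness, uniformly among those that list the occupied sites first.

Given $Y$, the vector $\xi$ lies in a product set $\Omega$ of size $\prod_J\sigma_j|J|!$. The heights throughout $J$ are determined by $Y$, its two endpoint remainders, and its ordering. In particular, $(Y,\xi)$ determines $X$, so
$$H(\xi|U,Y)=H(X|U,Y)+\mathbb E\sum_J\log\big(s_J!\,(|J|-s_J)!\big).$$
We also have
$$H(X|U,Y)\ge H(X)-I(U;X)-H(Y),$$
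$$H(X)=-\mathbb E\sum_J\log\big(\rho^{s_J}(1-\rho)^{|J|-s_J}\big).$$
Combining these with (11),
$$\mathbb E\log|\Omega|-H(\xi|U,Y)\le I(U;X)+Cn+O_t(1).\tag{12}$$

**Step 4: few coordinates are read.** Fix a value of $Y$, and fix one reference configuration with that value. In cells with $k_c=k^*$, all heights are known from $Y$.

In any other cell, consider a segment $[u,u+\ell_k]$ of level $k=k_c$. Let $D^\pm$ be the sets of indices that satisfy the second regularity condition for the reference configuration. The points $u$ and $u\pm\ell_i$ are grid points with precision at most $\sqrt{\ell_k}$. Hence *every* configuration with this value of $Y$ satisfies
$$\bar h(u\pm\ell_i)-\bar h(u)\ge-9\sqrt{\ell_i}\qquad(i\in D^\pm).$$
Every such configuration also satisfies the first regularity condition.

Call the segment *screened* if (6) holds. Given $Y$, this event depends only on $\mathcal G$ and has probability at least $1-p$. On it, the function
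$$j\mapsto\bar h(u+j)-\bar h(u)-\bar G(j)$$
is at most $2\sqrt{\ell_m}$ on $[0,\ell_k]$. It is at least $3\sqrt{\ell_m}$ at some point on each side of that interval.

So for $y=u+\lfloor vt\rfloor$, the whole segment is strictly beaten from both sides in (4). By (5), the right point also beats it for all larger $y$, and the left point for all smaller $y$. A screened segment therefore contains no maximizer for any $y$.

Let $\mathcal S=\mathcal S(Y,\mathcal G)$ contain the coordinates in unscreened segments, including their endpoint remainders. Given $Y$, each coordinate belongs to $\mathcal S$ with probability at most $2p$.

For interior $y$, the maximum in (4) is attained at a site whose height is known from $(Y,\xi_{\mathcal S})$. Maximizing over all such sites recovers $h_t(y)$. Consequently,
$$H(X_t\mid Y,\mathcal G,\xi_{\mathcal S})=O_t(1).$$

**Step 5: contraction.** The clocks are independent of $(U,Y,\xi)$. Apply (P.3) conditionally on $(U,Y)$, and then use (12):
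$$\begin{aligned}
I(U;X_t|Y,\mathcal G)&\le I(U;\xi_{\mathcal S}|Y,\mathcal G)+O_t(1)\\
&\le\mathbb E\log|\Omega_{\mathcal S}|-H(\xi_{\mathcal S}|U,Y,\mathcal G)+O_t(1)\\
&\le2p\,\big(I(U;X)+Cn\big)+O_t(1).
\end{aligned}$$
Finally, $I(U;X_t|Z,\mathcal G)\le H(Y|Z)+I(U;X_t|Y,\mathcal G)$. Choose $p$ small and then $k_0$ large, and apply (10). ∎

### B.7 Stability

*Proof of Lemma 4.* Put $R=\lceil\delta^{-2}\rceil$, and reveal the numbers $\lfloor h_0(iR\ell)/q\rfloor$. Given $z_0^\delta$ and the previous number, each has at most $R+1$ possible values. For large $t$, this costs at most $C\delta\log(1/\delta)\,n$ nats. Also reveal $h_t(0)$, at cost $O_t(1)$.

We now know $h_0$ at every block endpoint to within $(R+1)q\le C\delta\tau^{1/3}$. Let $\tilde h$ be the linear interpolation of these estimates.

Fix $\eta$, and take $M$ from Lemma 1(a). Consider $y=i\ell_{k_0}$ and the window $|u-(y-vt)|\le Mt^{2/3}$. Except for $O_t(1)$ values of $i$, this window lies in $[0,N]$. It meets $O(M/\delta)$ blocks. By Hoeffding's maximal inequality, for small $\delta$ we have $|\tilde h-h_0|\le2\delta^{1/3}\tau^{1/3}$ on it, except with probability
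$$CM\delta^{-1}\exp(-c\delta^{-1/3})\le\eta .$$
So, with probability at least $1-2\eta$, the maximum of $\tilde h-G_y$ over the window is within $2\delta^{1/3}\tau^{1/3}$ of $h_t(y)$.

The variable $h_t(y)-h_t(0)$ is binomial. By unimodality, each residue class modulo $\sigma(\ell_{k_0})$ has probability at most $C/\sigma(\ell_{k_0})$. It lies within $2\delta^{1/3}\tau^{1/3}$ of a rounding threshold with probability at most $C_{k_0}\delta^{1/3}$, which is below $\eta$ for small $\delta$.

All but $O_t(1)$ increments of $Z_t$ can thus be guessed, each with error probability at most $6\eta$. There are $4^{k_0}n$ increments, each of variance at most $C_{k_0}$. Apply (P.2), choosing first $\eta$ and then $\delta$ small. ∎

### B.8 The Order of the Autoinformation

**Statement.** *We have $a(\tau)\le C\tau^{-2/3}$, $\liminf_{\tau\to\infty}\kappa\,a(\tau)\ge\mathfrak a$, and $0<\mathfrak a<\infty$.*

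*Proof.* Let $\mathcal G'$ be the clocks on $[t,2t]$. Apply Lemma 3 on that interval, with $U=X_0$ and $\varepsilon=1/4$. By (P.1),
$$I(X_0;X_{2t})\le H(Z_t)+I(X_0;X_{2t}|Z_t,\mathcal G')\le\tfrac14I(X_0;X_t)+Cn+O_t(1).$$
Divide by $N$ and let $N\to\infty$. For all large $t$,
$$(2t)^{2/3}a(2t)\le\tfrac12\,t^{2/3}a(t)+C .$$
Since $a\le\log2$, iteration proves the first claim.

By (7), for each $L>0$,
$$\lceil L\kappa\rceil\, a(\tau)\ge I\big(x_0;\ (x_\tau(\lfloor v\tau\rfloor+j))_{1\le j\le\lceil L\kappa\rceil}\big).$$
By (A.2) and (P.4), the lower limit of the right side is at least $\mathcal I(L)$. This proves the second claim, and with the first it gives $\mathfrak a<\infty$.

If $\mathfrak a=0$, the increments of $\mathfrak h_1$ on $[0,L]$ are independent of $\mathfrak h_0$. Then
$$[\mathfrak h_1(L)-\mathfrak h_0(L)]-[\mathfrak h_1(0)-\mathfrak h_0(0)]$$
is normal with variance $4L$. But the two bracketed terms have the same law, which does not depend on $L$. Their difference is therefore tight as $L\to\infty$, a contradiction. ∎

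### B.9 Sufficiency of Block Counts

*Proof of Theorem 6.* Write $z=z^\delta$ and $\tau=2t$. Let $\mathcal G$ and $\mathcal G'$ be the clocks on the two halves of $[0,\tau]$. Since $z_0$ is a function of $X_0$, the chain rule and (P.1) give
$$\begin{aligned}
I(X_0;X_\tau|z_0)&\le I(X_0;Z_t|z_0)+I(X_0;X_\tau|Z_t,z_0,\mathcal G')\\
&\le H(Z_t|z_0,\mathcal G)+I(X_0;X_\tau|Z_t,\mathcal G').
\end{aligned}$$
Given $\varepsilon$, choose $k_0$ by Lemma 3 and then take $\delta$ small as in Lemma 4. With the upper bound of B.8, we get
$$I(X_0;X_\tau|z_0)\le C\varepsilon N\tau^{-2/3}+O_\tau(1).$$

The time reversal of stationary TASEP is its mirror image, and reflecting the window only permutes the blocks. Hence $I(X_0;X_\tau|z_\tau)=I(X_0;X_\tau|z_0)$. It follows that
$$\begin{aligned}
I(X_0;X_\tau)-I(z_0;z_\tau)&=I(X_0;X_\tau|z_0)+I(z_0;X_\tau|z_\tau)\\
&\le2C\varepsilon N\tau^{-2/3}+O_\tau(1).
\end{aligned}\tag{13}$$
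Transfer this to the ring by B.3, and divide by the lower bound of B.8. ∎

### B.10 The Constant

*Proof of Theorem 5.* By B.8, it remains to show that $\limsup\kappa\, a(\tau)\le\mathfrak a$. Put $\nu=N\tau^{-2/3}$ and fix $\varepsilon>0$.

Choose $\delta$ by (13). Then clip each coordinate of $z^\delta$ to a fixed large range around its mean, and call the result $\zeta$. By (P.2), these choices can be made so that, for large $\tau$,
$$I(X_0;X_\tau)\le I(\zeta_0;\zeta_\tau)+\varepsilon\nu+O_\tau(1).\tag{14}$$
The alphabet size of each coordinate is now bounded independently of $\tau$.

Pair the blocks along characteristics:
$$P_i=\big(\zeta_0(i),\ \zeta_\tau(i+\lfloor v\tau/\ell\rfloor)\big).$$
Define $P_i'$ in the same way, but compute each height at time $\tau$ by maximizing only over paths within $M\tau^{2/3}$ of its characteristic. Use a fixed symbol if no such path exists.

By Lemma 1(a), $\mathbb P(P_i'\ne P_i)$ is as small as we wish when $M$ is large. Fano's inequality then makes both $\sum_iH(P_i'|P_i)$ and $\sum_iH(P_i|P_i')$ at most $\varepsilon\nu$.

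Form groups $F$ of $L$ consecutive indices, separated by gaps of $g=\lceil2M/\delta\rceil+4$ indices. The variables $P_F'$ depend on disjoint initial sites and on disjoint space-time regions of the clocks. They are therefore independent, and
$$H(P)\ge\sum_FH(P_F')-\varepsilon\nu\ge\sum_FH(P_F)-2\varepsilon\nu .$$

Also $H(\zeta_0,\zeta_\tau)=H(P)+O_\tau(1)$. Bound $H(\zeta_0)$ and $H(\zeta_\tau)$ by the sums of their entropies over groups and gaps. This gives
$$I(\zeta_0;\zeta_\tau)\le\frac N{L\ell}\,I_L+C_\varepsilon\frac gL\,\nu+2\varepsilon\nu+O_\tau(1),\tag{15}$$
where $I_L$ is the mutual information between the two time slices of one group.

Fix $L$ with $C_\varepsilon g/L\le\varepsilon$. Every sequence $\tau\to\infty$ has a subsequence along which the offsets of the blocks and of the rounding thresholds converge. The limiting increments in (A.2) have densities, so the finite-valued law of $P_F$, after centering its labels, converges along this subsequence.

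Thus $I_L$ tends to the mutual information between a function of $\mathfrak h_0$ and a function of the increments of $\mathfrak h_1$ on an interval of length $\lim L\ell/\kappa$. By the definition of $\mathfrak a$ and shift invariance,
$$I_L\le\mathfrak aL\ell/\kappa+o(1).$$
Substituting in (14) and (15) yields $\limsup\kappa\,a(\tau)\le\mathfrak a+C\varepsilon$. Let $\varepsilon\to0$. ∎

### B.11 Consequences

*Proof of Corollary 7.* By Theorem 6, choose $\delta$ so that $AIG_N(z^\delta;\tau)\le\frac\varepsilon2AI_N(\tau)$ for large $\tau$ and $N$. By Theorem 5, $H(z^\delta)\le C_\delta AI_N(\tau)$. Therefore $\mathcal L_\beta(z^\delta)\le\varepsilon AI_N(\tau)$ whenever $\beta\le\varepsilon/(2C_\delta)$.

A minimizer has no larger loss, and both terms of its loss are nonnegative. This gives the first claim. The second follows from
$$I(x_0;z_0)=I(z_0;z_\tau)+I(x_\tau;z_\tau|z_0).\qquad∎$$

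*Proof of Corollary 8.* The unconditional law of $\mathfrak h_1-\mathfrak h_1(0)$ on $[0,L]$ is $\mathbb W_L$. The expected divergence is therefore $\mathcal I(L)$, which is at most $\mathfrak aL<\infty$ by Theorem 5. By (P.4) and shift invariance, $\mathcal I$ is superadditive, and it is nondecreasing. Hence $\mathcal I(L)/L\to\mathfrak a$. ∎
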